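# Sparse Linear Bandits over Small Action Spaces in Polynomial Time, without Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with $k$ arms per period and an $s$-sparse parameter in dimension $d\gg T$. Wang et al. (2020) obtained regret $\tilde{\mathcal O}(\sqrt{sT})$, polylogarithmic in both $k$ and $d$, by assuming independent coordinates and solving NP-hard best subset problems. We show that neither is needed. Choosing one of $k$ arms can make the design nearly singular, but for broad classes of distributions it can do so in only $\mathcal O(\log k)$ directions. We locate the harmful directions by semidefinite programming, estimate the parameter away from them, and run LinUCB along them. The resulting polynomial-time policy has regret $\tilde{\mathcal O}(\sqrt{sT}+s^2)$ for every well-conditioned log-concave distribution, for independent sub-Gaussian coordinates, and for mixtures of these. The arms may be arbitrarily dependent, and their distribution may change adaptively. When $m$ directions can collapse and the covariate distribution is fixed and known, we show that the minimax regret is $\tilde\Theta(\sqrt{(s+m)T})$.

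## 1 Introduction

A recommender system or an adaptive clinical trial repeatedly chooses among a few options, each described by many features, and learns only from the option it chose. The linear contextual bandit models this task. In period $t=1,\dots,T$, the learner sees covariates $X_{t,1},\dots,X_{t,k}\in\mathbb R^d$, selects an arm $i_t$, and observes
$$Y_t=\langle X_t,\theta^*\rangle+\varepsilon_t,\qquad X_t:=X_{t,i_t}.$$
Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_{i\le k}\langle X_{t,i},\theta^*\rangle-\langle X_t,\theta^*\rangle\Big).$$
We assume that $\theta^*$ has at most $s$ nonzero entries, and we want regret of order $\sqrt{sT}$ with only logarithmic dependence on $d$ and $k$.

The obstacle is that selection damages the design. Suppose the arms are independent and uniform on $\{\pm1\}^d$, and $\theta^*\propto e_1+e_2$. The best arm almost always has its first two coordinates equal to one. Its second moment along $(e_1-e_2)/\sqrt2$ is at most $2(3/4)^k$. For the solid cube, this moment is $\mathcal O(1/k)$. A good policy therefore destroys the restricted eigenvalue condition on which efficient sparse regression relies.

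Wang et al. (2020) avoided this obstacle by combining best subset selection (BSS) with an assumption of independent coordinates. Under that assumption, the coordinates a policy ignores are unaffected by its choices. They asked whether independence can be removed, and whether a LinUCB-type algorithm can attain $\tilde{\mathcal O}(\sqrt{sT})$ without the sample splitting of SupLinUCB. We give one algorithm that does both and runs in polynomial time.

### 1.1 Literature Review

Without distributional assumptions, the known rates are polynomial in $d$ (Auer, 2002; Chu et al., 2011) or in $k$ (Foster and Rakhlin, 2020). A well-conditioned exploration distribution gives a dimension-free $T^{2/3}$ rate (Hao et al., 2020).

Efficient dimension-free algorithms with $\sqrt T$ or smaller regret usually assume conditions that keep the *selected* covariates well conditioned. Examples include compatibility on optimal arms (Bastani and Bayati, 2020; Lee et al., 2025), relaxed symmetry with balanced covariance (Oh et al., 2021), and covariate diversity (Ren and Zhou, 2020). The constants in such conditions behave well for Gaussian covariates (Sivakumar et al., 2020). On the two cubes above, the conditioning they must guarantee deteriorates exponentially or polynomially in $k$. Kim and Paik (2019) instead place a condition on the average of the arms, whose variance is of order $1/k$ in these examples. Table 1 summarizes the comparison.

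**Table 1.** Regret bounds, with logarithmic factors omitted. The constant $C_k$ depends on $k$ and on the distribution.

| Paper | Covariates | Regret | Polynomial time |
|---|---|---|---|
| Chu et al. (2011) | bounded | $\sqrt{dT}$ | yes |
| Foster and Rakhlin (2020) | bounded | $\sqrt{ksT}$ | needs a sparse oracle |
| Hao et al. (2020) | fixed explorable set | $(sT)^{2/3}$ | yes |
| Ren and Zhou (2020) | diverse greedy arm | $C_k\sqrt{sT}$ | yes |
| Wang et al. (2020) | independent coordinates | $\sqrt{sT}+s^{7/2}$ | no |
| **Theorem 1** | independent coordinates, log-concave, and more | $\sqrt{sT}+s^2$ | **yes** |
| **Theorem 2** | same as Theorem 1 | $\sqrt{sT}$ | no |

The closest work in regression concerns i.i.d. Gaussian designs with a few outlying eigenvalues. Kelner et al. (2023) introduced the idea of growing a set of problematic coordinates and leaving it unpenalized. They need the covariance to be known, and their set has size $s^{\mathcal O(s)}$. Kelner et al. (2024) allow an unknown covariance and obtain squared prediction error $\tilde{\mathcal O}(s^4/n)$. Both papers also allow large outlying eigenvalues, which we do not. Optimal regret requires the rate $\tilde{\mathcal O}(s/n)$ from adaptively collected data.

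Several of our tools are known. We use the sparse PCA relaxation of d'Aspremont et al. (2007), the Dantzig selector (Candès and Tao, 2007), and the analysis of LinUCB under misspecification (Abbasi-Yadkori et al., 2011; Lattimore et al., 2020). Jun et al. (2019) also reduce a bandit to an estimated subspace, although theirs contains the signal and ours contains the estimation error. The principle that an event of probability $1/k$ affects only $\mathcal O(\log k)$ directions is familiar from the lemma of Chang (2002).

### 1.2 Major Contributions

We allow the selected covariates to degenerate in $m$ directions. These directions are unknown, need not be sparse, and may depend on the policy. Our contributions are as follows.

1. We show that $m$ is polylogarithmic in $k$ for several broad classes of distributions (Proposition 1).
2. We give a polynomial-time estimator that recovers $\theta^*$ at rate $\sqrt{s/n}$ outside a computed subspace of dimension $\mathcal O(m)$, whatever policy collected the data. Running LinUCB in that subspace gives our main result (Theorem 1).
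3. We remove the start-up cost when BSS is available (Theorem 2), and determine the minimax dependence on $m$ when the covariate distribution is known (Theorem 3).

The following is a special case of Theorem 1.

**Corollary 1.** *Suppose that each $X_{t,i}$, given the past, is log-concave or has independent $\mathcal O(1)$-sub-Gaussian coordinates. Suppose that its mean has bounded norm and its covariance eigenvalues lie between two positive constants. Let $\|\theta^*\|\le1$, and let the noise be $1$-sub-Gaussian. Then a polynomial-time policy satisfies, with probability at least $1-\delta$,*
$$R_T\le\big(\sqrt{sT}+s^2\big)\cdot\mathrm{polylog}(k,d,T,1/\delta).$$

**Notations.** We write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the support size, and $\|v\|_A^2=v^\top Av$. For $H\subseteq[d]$, the vector $v_H$ agrees with $v$ on $H$ and vanishes elsewhere, and $\mathbb R^H$ is the space of such vectors. For matrices, $\|M\|_1$ and $\|M\|_\infty$ are the sum and maximum of the absolute entries, and $\langle A,M\rangle=\mathrm{tr}(A^\top M)$. The orthogonal projection onto $U$ is $P_U$. The history through period $t$ is $\mathcal F_t$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve only absolute constants.

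**Paper Organization.** Section 2 describes the algorithms, Section 3 states the assumptions and results, and Section 4 concludes. The appendices contain all proofs.

## 2 Methodologies

The algorithms take as inputs $s$, the parameters $m\ge1$ and $\rho\in(0,1]$ of Assumption 1 below, and $\delta\in(0,1)$. We assume $k,T\ge2$ and set
$$L=4\log(4kdT/\delta)>11.$$
The first $n$ periods are summarized by
$$G=\frac1n\Big(I+\sum_{t\le n}X_tX_t^\top\Big),\qquad y=\frac1n\sum_{t\le n}Y_tX_t.$$

### 2.1 Subspace-LinUCB Algorithm

The data may say almost nothing about some directions of $\theta^*$. We ask the estimator to report those directions.

**Definition 1 (Accuracy outside a subspace).** A vector $\hat\theta$ and a subspace $W$, computed from $n$ periods, are *$\beta$-accurate* if
$$\dim W\le4m\qquad\text{and}\qquad\|P_{W^\perp}(\hat\theta-\theta^*)\|\le\beta/\sqrt n.$$

Given such a pair, the learner treats $P_{W^\perp}\hat\theta$ as correct and learns the remaining component by LinUCB. The pair is recomputed whenever the sample size doubles. No forced exploration is used.

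**Algorithm 1 (Subspace-LinUCB).** The inputs are a subroutine, its accuracy $\beta$, and a starting time $n_0$. Set $\alpha=L(\beta+4\sqrt m)$ and $\lambda=4mL^2$. Play arbitrary arms in the first $n_0$ periods. Then, for $n=n_0,2n_0,4n_0,\dots$ with $n<T$:

1. Run the subroutine on the first $n$ periods to obtain $(\hat\theta,W)$. Set $o=P_{W^\perp}\hat\theta$.
2. For $n<t\le\min\{2n,T\}$, let $\phi_{t,i}=P_WX_{t,i}$ and $\phi_t=\phi_{t,i_t}$. Compute
$$\Gamma_t=\lambda I+\sum_{n<u<t}\phi_u\phi_u^\top,\qquad \hat w_t=\Gamma_t^{-1}\sum_{n<u<t}\phi_u\big(Y_u-\langle X_u,o\rangle\big),$$
and play
$$i_t\in\arg\max_i\Big\{\langle X_{t,i},o+\hat w_t\rangle+\alpha\|\phi_{t,i}\|_{\Gamma_t^{-1}}\Big\}.$$

### 2.2 Certified Dantzig Subroutine

For $H\subseteq[d]$, let $W(H)\subseteq\mathbb R^H$ be spanned by the eigenvectors of the submatrix $G_{HH}$ with eigenvalue below $\rho/2$. Given $W=W(H)$, define the positive semidefinite matrix $\tilde G$ by
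$$\|v\|_{\tilde G}^2=\min_{w\in W}\|v-w\|_G^2.$$
The subroutine tries to certify a restricted eigenvalue condition for $\tilde G$ on $W^\perp$. If it fails, the solution of a semidefinite program shows which coordinates to add to $H$. Its parameters are
$$\mu=\frac{\rho}{20mL^2},\qquad b=\Big\lceil\frac{128sL^2}{\rho\mu}\Big\rceil,\qquad h=3mLb,$$
and it is used in Algorithm 1 with
$$n_0=\Big\lceil\Big(\frac{72hL^3}{\rho\mu}\Big)^2\Big\rceil,\qquad\beta=\frac{256L^2\sqrt h}{\rho}.\tag{1}$$

**Algorithm 2 (Certified Dantzig).** Start with $H=\emptyset$. Repeat Steps 1 and 2 at most $\lfloor3mL\rfloor$ times, and then perform Step 3.

1. Compute $W=W(H)$ and $\tilde G$, and solve
$$\min\big\{\langle\tilde G,M\rangle:\ M\succeq0,\ \mathrm{tr}M=1,\ MP_W=0,\ \|M_{H^cH^c}\|_1\le4s\big\}.\tag{2}$$
If the value exceeds $\rho/32$, go to Step 3. An infeasible program has value $+\infty$.
2. Among the members of an orthonormal eigenbasis of the solution $M$ with eigenvalue at least $\mu$, choose $v$ minimizing $\|v\|_{\tilde G}$. If there is none, go to Step 3. Add to $H$ the $b$ indices outside $H$ with the largest $|v_j|$, or all remaining indices if there are fewer.
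3. Return $W$ and a minimizer $\hat\theta$ of $\|\theta_{H^c}\|_1$ subject to
$$\|y-G\theta\|_\infty\le\frac{L^2}{\sqrt n},\qquad|\langle y-G\theta,w\rangle|\le3\sqrt{\frac{Lh}n}\,\|w\|_G\quad\text{for all }w\in W.\tag{3}$$

The second condition in (3) is a single second-order cone constraint. Each call therefore solves $\mathcal O(mL)$ convex programs of size polynomial in $d$, and there are $\mathcal O(\log T)$ calls. As is customary, we treat convex programs and eigendecompositions as solved exactly.

### 2.3 Best Subset Subroutine

If computation is unrestricted, a simpler subroutine is available. Let $\hat\theta$ minimize $\|\theta\|_G^2-2\langle y,\theta\rangle$ over $s$-sparse vectors in the unit ball. Define
$$\mathcal D=\big\{v:\ \|v\|_0\le2s,\ \|v\|\le2,\ \|v\|_G\le9\sqrt{sL/n}\big\},$$
and let $W$ minimize $\max_{v\in\mathcal D}\|P_{W^\perp}v\|$ among subspaces of dimension at most $2m$. We use this subroutine with $n_0=1$ and $\beta=15\sqrt{sL^3/\rho}$.

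## 3 Theoretical Results

### 3.1 Assumptions

The joint law of $X_{t,1},\dots,X_{t,k}$ is unknown and may depend on $\mathcal F_{t-1}$. The arms need not be independent or identically distributed.

**Assumption 1.** Almost surely, this conditional law satisfies:

- **(A1) Tails.** For every arm $i$, unit vector $v$ and $u\ge0$,
$$\mathbb P\big(|\langle X_{t,i},v\rangle|\ge u\mid\mathcal F_{t-1}\big)\le2e^{-u}.$$
- **(A2) Diversity up to $m$ directions.** For every subspace $U\subseteq\mathbb R^d$,
$$\mathbb E\Big[\min_{i\le k}\|P_UX_{t,i}\|^2\,\Big|\,\mathcal F_{t-1}\Big]\ge\rho\,(\dim U-m).$$

**Assumption 2.** The parameter satisfies $\|\theta^*\|_0\le s$ and $\|\theta^*\|\le1$.

**Assumption 3.** Given $\mathcal F_{t-1}$, the current covariates and $i_t$, the noise $\varepsilon_t$ is centered and $1$-sub-Gaussian.

The unit scales are a normalization. If the covariates, parameter and noise have scales $\sigma$, $r$ and $\nu$, divide the covariates by $\sigma$ and the rewards by $\max\{\nu,r\sigma\}$.

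With $m=0$, condition (A2) would make the selected arm well conditioned under every policy. With $m=d$, it is vacuous. The next result shows that a small $m$ is often enough.

**Proposition 1.** *Suppose the conditional law of each arm is a mixture of laws with covariance at least $\rho_0I$, where $\rho_0\le1$. Then (A2) holds with $\rho=c\rho_0$ in each of the following cases.*

1. *Each component is an affine image of a vector with independent, centered, unit-variance coordinates of sub-Gaussian norm at most $K$. Then $m=CK^4\log(4k)$.*
2. *Each component is log-concave. Then $m=\log_2(2k)$.*
3. *Under each component, every convex $1$-Lipschitz function $F$ satisfies $\mathbb P(|F-\mathbb EF|\ge u)\le2e^{-u/K}$. Then $m=16K^2\rho_0^{-1}\log^2(4k)$.*

*For a mixture of different types, take the largest of these values.*

Case 1 contains the model of Wang et al. (2020). Case 2 contains the uniform distribution on every convex body in isotropic position. Case 3 contains distributions satisfying a Poincaré inequality (Gromov and Milman, 1983).

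The order $\log k$ cannot be reduced. Among $k$ independent uniform sign vectors, one is very likely to begin with $\ell=\lfloor\frac12\log_2k\rfloor$ ones, and selecting it collapses $\ell-1$ directions.

### 3.2 Regret Analysis of Subspace-LinUCB

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with the Certified Dantzig subroutine runs in polynomial time and satisfies, with probability at least $1-\delta$,*
$$R_T\lesssim\rho^{-2}m^{3/2}L^6\sqrt{sT}+\rho^{-8}m^6L^{21}s^2.$$

Corollary 1 follows from Proposition 1, since log-concave and sub-Gaussian marginals have exponential tails. For these distributions the bound is $\tilde{\mathcal O}(\sqrt{sT})$ once $T\ge s^3$.

The second term is the cost of collecting about $s^2$ samples before (2) becomes reliable. Kelner et al. (2024) and Buhai et al. (2024) give evidence of a computational barrier at this sample size for regression with one small eigenvalue. We do not prove that efficient bandit algorithms must pay this term. It is not statistically necessary, as the next result shows.

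**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with the best subset subroutine satisfies, with probability at least $1-\delta$,*
$$R_T\lesssim L^3\sqrt{m(s+m)T/\rho}.$$

### 3.3 Minimax Regret

We finally determine the statistical cost of the collapsed directions.

**Theorem 3.** *Suppose that $(X_{t,1},\dots,X_{t,k})$ is drawn independently of the past from a fixed law known to the learner.*

*(a) Under Assumptions 1–3, some policy satisfies $\mathbb ER_T\lesssim\log^{5/2}(kdT)\sqrt{(s/\rho+m)T}$.*

*(b) Let $s\le\min\{d,T\}$ and $2\le m\le\min\{k,d,T\}$ be integers. Every policy has $\mathbb ER_T\gtrsim\sqrt{(s+m)T}$ on some instance satisfying Assumptions 1–3 with $\rho=1/16$.*

Thus a collapsed direction costs as much as one additional nonzero coefficient. The rate interpolates between $\sqrt{sT}$ under full diversity and $\sqrt{dT}$ without diversity. Part (b) also shows that some polynomial dependence on $m$ is unavoidable in Theorems 1 and 2.

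## 4 Conclusion

Dimension-free regret does not require a well-conditioned selected design. It suffices that the design degenerates in few directions, which holds under every policy for the distributions in Proposition 1. This removes both coordinate independence and best subset selection from the result of Wang et al. (2020).

Several limitations remain. Our LinUCB operates on a computed subspace, so the result does not bound the regret of their Sparse-LinUCB or of standard LinUCB. The sharp dependence on $m$ is proved only for a known covariate law and without a running-time guarantee. Our logarithmic factors are large, and we have not tested the method numerically.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

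Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (1995). Gambling in a rigged casino. *FOCS*.

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88.

Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Oper. Res.* 68.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Camilleri, R., Jamieson, K. and Katz-Samuels, J. (2021). High-dimensional experimental design and kernel bandits. *ICML*.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* 113.

Chu, W., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.

d'Aspremont, A., El Ghaoui, L., Jordan, M. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* 49.

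Dudík, M. et al. (2011). Efficient optimal learning for contextual bandits. *UAI*.

Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Gromov, M. and Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.* 105.

Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.

Jun, K.-S., Willett, R., Wright, S. and Nowak, R. (2019). Bilinear bandits with low-rank structure. *ICML*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents. arXiv:2402.15409.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.

Kim, G.-S. and Paik, M. C. (2019). Doubly-robust Lasso bandit. *NeurIPS*.

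Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.

Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Lee, H., Hwang, T. and Oh, M. (2025). Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Oh, M., Iyengar, G. and Zeevi, A. (2021). Sparsity-agnostic Lasso bandit. *ICML*.

Ren, Z. and Zhou, Z. (2020). Dynamic batch learning in high-dimensional sparse linear contextual bandits. arXiv:2008.11918.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Sivakumar, V., Wu, Z. S. and Banerjee, A. (2020). Structured linear contextual bandits: A sharp and geometric smoothed analysis. *ICML*.

Wang, Y., Chen, Y., Fang, E. X., Wang, Z. and Li, R. (2020). Nearly dimension-independent sparse linear bandit over small action spaces via best subset selection. arXiv:2009.02003.

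Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

# Appendix

## A Proof of Theorem 1

For a sample size $n$, write
$$\bar\Sigma=\frac1n\sum_{t\le n}\mathbb E[X_tX_t^\top\mid\mathcal F_{t-1}],\qquad\xi=y-G\theta^*,\qquad\omega=\frac{L^3}{\sqrt n}.$$
The following two lemmas hold for every policy. They are proved in Appendix D.

**Lemma 1.** *There is $D\succeq0$ with $\mathrm{tr}D\le m$ such that $\rho(I-D)\preceq\bar\Sigma\preceq L^2I$. At most $2m$ eigenvalues of $\bar\Sigma$ are below $\rho/2$.*

**Lemma 2.** *On an event $\mathcal E$ of probability at least $1-\delta/2$, the following hold for all $n\le T$:*

- *(a) $\|G-\bar\Sigma\|_\infty\le\omega$;*
- *(b) $\|\xi\|_\infty\le L^2/\sqrt n$;*
- *(c) $|\langle\xi,v\rangle|\le3\sqrt{L\|v\|_0/n}\,\|v\|_G$ for all $v$;*
- *(d) $\|v\|_{\bar\Sigma}\le\sqrt2\|v\|_G+8\sqrt{sL^3/n}$ whenever $\|v\|_0\le2s$ and $\|v\|\le2$.*

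The proof has four steps. We first show that Algorithm 2 finds a certificate, then bound its estimation error, then analyze LinUCB, and finally combine the bounds.

In Steps 1 and 2, we work on $\mathcal E$ with $n\ge n_0$. By (1), Lemma 1 and Lemma 2(a),
$$h\omega\le\rho\mu/72,\qquad\|v\|_G^2\le L^2\|v\|^2+\omega\|v\|_1^2\quad\text{for all }v.\tag{4}$$
We also have $4s\le b\le h$.

### Step 1. Find the collapsed directions

Suppose $|H|\le h$ and $W=W(H)$. The matrix $G_{HH}-\bar\Sigma_{HH}$ has operator norm at most $h\omega\le\rho/4$. Hence
$$\tfrac\rho2\dim W\ge\langle G,P_W\rangle\ge\rho(\dim W-m)-\tfrac\rho4\dim W,$$
which gives
$$\dim W(H)\le4m.\tag{5}$$

The next lemma rounds the relaxation (2). Because few directions are collapsed, a solution with small value must have substantial weight on a few eigenvectors.

**Lemma 3.** *Suppose $|H|\le h$ and the value of (2) is at most $\rho/32$. Then the unit vector $v$ chosen by Algorithm 2 exists and satisfies*
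$$v\perp W,\qquad\|v\|_{\tilde G}^2\le\rho/16,\qquad\|v_{H^c}\|_1^2\le4s/\mu.$$

*Proof.* Write $M_{ij}=\langle g_i,g_j\rangle$ for vectors $g_i$. The trace constraint gives $\sum_{i\in H}\|g_i\|\le\sqrt h$. For any choice of signs, $\|\sum_{j\notin H}\pm g_j\|^2\le4s$. Summing over the four blocks of $M$,
$$\|M\|_1\le(\sqrt h+2\sqrt s)^2\le4h.$$
If $xx^\top\preceq M$, testing this inequality on the sign vectors of $x$ and $x_{H^c}$ yields
$$\|x\|_1^2\le4h,\qquad\|x_{H^c}\|_1^2\le4s.\tag{6}$$

Split $M=M_++M_-$ spectrally, with $M_+$ containing the eigenvalues that are at least $\mu$. There are at most $1/\mu$ such eigenvalues. By (6), $\|M_+\|_1\le4h/\mu$, so $\|M_-\|_1\le8h/\mu$. Since $M_-\preceq\mu I$, Lemma 1 and Lemma 2(a) give
$$\langle G,M_-\rangle\ge\rho\,\mathrm{tr}M_--\rho m\mu-8h\omega/\mu.\tag{7}$$

We now pass from $G$ to $\tilde G$. Let $(w_l)$ be a $G$-orthonormal basis of $W$, and put $a_l=Gw_l$. Then $G-\tilde G=\sum_la_la_l^\top$. If $a_l^\top M_-a_l>0$, set
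$$x=M_-a_l\big/\sqrt{a_l^\top M_-a_l}.$$
By Cauchy–Schwarz, $xx^\top\preceq M_-$. Thus $\|x\|^2\le\mu$, and (4) and (6) imply
$$a_l^\top M_-a_l=\langle Gw_l,x\rangle^2\le\|x\|_G^2\le L^2\mu+4h\omega.$$
By (5), there are at most $4m$ such terms. Subtracting them from (7), and using $16m\le1/\mu$, gives
$$\frac\rho{32}\ge\langle\tilde G,M_-\rangle\ge\rho\,\mathrm{tr}M_--5mL^2\mu-\frac{9h\omega}\mu\ge\rho\Big(\mathrm{tr}M_--\frac14-\frac18\Big).$$

Therefore $\mathrm{tr}M_+\ge1/2$. Since $\langle\tilde G,M_+\rangle\le\rho/32$, one of the eigenvectors forming $M_+$ has squared $\tilde G$-norm at most $\rho/16$. The chosen $v$ lies in the range of $M$, so $v\perp W$. Finally, apply (6) to $\sqrt\mu\,v$. ∎

**Lemma 4.** *The loop in Algorithm 2 ends with $|H|\le h$, with $\dim W\le4m$, and with the value of (2) above $\rho/32$. Consequently,*
$$\|z\|_{\tilde G}^2\ge\frac\rho{32}\|z\|^2\quad\text{whenever }z\perp W\text{ and }\|z_{H^c}\|_1\le2\sqrt s\|z\|.\tag{8}$$

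*Proof.* For a subspace $V$ with orthonormal basis matrix $B$, define
$$\varphi(V)=-\log\det(2B^\top GB/\rho),$$
with $\varphi(\{0\})=0$. By eigenvalue interlacing,
$$\Phi(H):=\varphi(W(H))=\max_{V\subseteq\mathbb R^H}\varphi(V).$$
We have $\Phi(\emptyset)=0$. Since $G\succeq I/n$, inequality (5) gives
$$\Phi(H)\le4m\log n\le mL\quad\text{whenever }|H|\le h.\tag{9}$$

Suppose that $|H|\le h$ and that the value of (2) is at most $\rho/32$. Let $v$ be the vector from Lemma 3, and let $H'$ be the enlarged set. Write $v=u+r$, where $u=v_{H'}$. Every entry of $r$ has magnitude at most $\|v_{H^c}\|_1/b$. Using (4) and $b\omega\le1$,
$$\|r\|^2\le\frac{4s}{\mu b}\le\frac1{32},\qquad\|r\|_G^2\le\Big(\frac{L^2}b+\omega\Big)\frac{4s}\mu\le\frac\rho{16}.$$
Both $v$ and $r$ are orthogonal to $W\subseteq\mathbb R^H$. Hence
$$u\perp W,\qquad\|u\|^2\ge\frac{31}{32},\qquad\|u\|_{\tilde G}\le\|v\|_{\tilde G}+\|r\|_G\le\frac{\sqrt\rho}2.$$
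The Schur complement formula for determinants now gives
$$\Phi(H')\ge\varphi(W\oplus\mathbb Ru)=\Phi(H)+\log\frac{\rho\|u\|^2}{2\|u\|_{\tilde G}^2}\ge\Phi(H)+\frac12.$$

After $\lfloor2mL\rfloor+1$ enlargements, we would have $|H|\le h$ and $\Phi(H)>mL$, contradicting (9). The loop therefore ends because the value of (2) exceeds $\rho/32$. Inequality (8) follows because $zz^\top/\|z\|^2$ is feasible in (2). ∎

### Step 2. Bound the error outside the subspace

**Lemma 5.** *The output of Algorithm 2 is $\beta$-accurate, with $\beta$ as in (1).*

*Proof.* By Lemma 2(b) and (c), $\theta^*$ satisfies (3). Put $\Delta=\hat\theta-\theta^*$ and $z=P_{W^\perp}\Delta$. Since $W\subseteq\mathbb R^H$, we have $z_{H^c}=\Delta_{H^c}$.

Let $S$ be the support of $\theta^*$. The inequality $\|\hat\theta_{H^c}\|_1\le\|\theta^*_{H^c}\|_1$ implies
$$\|z_{H^c}\|_1\le2\|z_{S\setminus H}\|_1\le2\sqrt s\|z\|.$$
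Thus (8) applies to $z$. Also $\|z\|_1\le2\sqrt h\|z\|$, so (4) gives $\|z\|_G\le2L\|z\|$.

Let $w$ be the $G$-orthogonal projection of $z$ onto $W$. Then $\|w\|_G\le\|z\|_G$. The vector $z-w$ is $G$-orthogonal to $W$ and differs from $\Delta$ by an element of $W$. Since both $\hat\theta$ and $\theta^*$ satisfy (3),
$$\frac\rho{32}\|z\|^2\le\|z-w\|_G^2=\langle G\Delta,z-w\rangle\le\frac{2L^2}{\sqrt n}\|z\|_1+6\sqrt{\frac{Lh}n}\|w\|_G\le8L^2\sqrt{\frac hn}\,\|z\|.$$
Therefore $\|z\|\le\beta/\sqrt n$. ∎

### Step 3. Analyze LinUCB inside the subspace

**Lemma 6.** *Outside an event of probability $\delta/2$, if every output of the subroutine is $\beta$-accurate, then*
$$R_T\le2Ln_0+14\alpha\sqrt{mLT}.$$

*Proof.* Consider the epoch following period $n$. Put $w^*=P_W\theta^*$ and $z=P_{W^\perp}(\hat\theta-\theta^*)$, so that $\theta^*=o+w^*-z$.

The vector $z$ and a chosen orthonormal basis of $W$ are $\mathcal F_n$-measurable. Apply (A1) to these vectors and to $\theta^*$. Outside an event of total probability $2kT(d+2)e^{-L}$, all arms in all relevant periods satisfy
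$$|\langle X_{t,i},\theta^*\rangle|\le L,\qquad|\langle X_{t,i},z\rangle|\le L\|z\|,\qquad\|\phi_{t,i}\|^2\le L^2\dim W.$$
We also apply Fact 1 of Appendix E in each epoch, with failure probability $e^{-L}$. These failure probabilities sum to less than $\delta/2$.

Now suppose that the pair is $\beta$-accurate. Then $\|\phi_{t,i}\|^2\le\lambda$, and throughout the epoch
$$\log\det(\Gamma_t/\lambda)\le4m\log(1+n)\le mL.$$
The ridge estimator satisfies
$$\Gamma_t(\hat w_t-w^*)=-\lambda w^*+\sum_u\phi_u\varepsilon_u-\sum_u\phi_u\langle X_u,z\rangle.$$
In the $\Gamma_t^{-1}$-norm, the first term is at most $\sqrt\lambda$ and the second is at most $\sqrt{mL+2L}$. The third is at most $(\sum_u\langle X_u,z\rangle^2)^{1/2}\le L\beta$, because $\sum_u\phi_u\phi_u^\top\preceq\Gamma_t$. Hence $\|\hat w_t-w^*\|_{\Gamma_t}\le\alpha$.

By the choice of $i_t$, the regret in period $t$ is at most
$$2\alpha\|\phi_t\|_{\Gamma_t^{-1}}+2L\beta/\sqrt n.$$
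Since $x\le2\log(1+x)$ on $[0,1]$, telescoping the determinants gives $\sum_t\|\phi_t\|_{\Gamma_t^{-1}}^2\le2mL$ over the epoch. By Cauchy–Schwarz, the epoch contributes at most $4\alpha\sqrt{mLn}$.

The values of $\sqrt n$ over all epochs sum to at most $3.5\sqrt T$. Each initial period contributes at most $2L$. ∎

### Step 4. Combine the bounds

Our parameters satisfy
$$h\asymp\rho^{-2}m^2L^5s,\qquad\beta\asymp\rho^{-2}mL^{9/2}\sqrt s,\qquad n_0\asymp\rho^{-8}m^6L^{20}s^2,$$
and $\alpha\asymp L\beta$. Lemmas 2, 5 and 6 give the regret bound. The running time was established in Section 2.2. ∎

## B Proof of Theorem 2

Work on $\mathcal E$, and put $\Delta=\hat\theta-\theta^*$. Optimality of $\hat\theta$ gives $\|\Delta\|_G^2\le2\langle\xi,\Delta\rangle$. Lemma 2(c) then shows that $\Delta\in\mathcal D$. By Lemma 2(d),
$$\|v\|_{\bar\Sigma}\le10\sqrt{sL^3/n}\quad\text{for all }v\in\mathcal D.\tag{10}$$

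Let $W_0$ be spanned by the eigenvectors of $\bar\Sigma$ with eigenvalue below $\rho/2$. By Lemma 1, $\dim W_0\le2m$. Every $v\in\mathcal D$ satisfies
$$\|P_{W_0^\perp}v\|\le\sqrt{2/\rho}\,\|v\|_{\bar\Sigma}\le\beta/\sqrt n.$$
The subspace chosen by the subroutine does at least as well as $W_0$, so its output is $\beta$-accurate. Lemma 6 with $n_0=1$ completes the proof. ∎

## C Proof of Theorem 3

**Upper bound.** We combine policy elimination (Dudík et al., 2011) with a truncated version of the design of Kiefer and Wolfowitz (1960). The estimator uses debiasing (Zhang and Zhang, 2014) and robust averaging, as in Camilleri et al. (2021).

Take $\delta=1/T$. A *rule* $\pi$ is a randomized map from the $k$ covariates to an arm. Write $\mathbb E_\pi$ for expectation over the selected covariate $X$, and $\Sigma_\pi=\mathbb E_\pi XX^\top$. We maintain a convex set $\Pi$ of rules, initially containing all rules. Phases have length $2n$, where $n$ starts at $\lceil8L\rceil$ and doubles.

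*Design.* Let $g$ have derivative
$$g'(x)=\Big(\frac1{x+1/n}-\frac2\rho\Big)_+.$$
Let $\Sigma^\circ$ maximize $\mathrm{tr}\,g(\Sigma)$ over the closure of $\{\Sigma_\pi:\pi\in\Pi\}$, which is compact and convex. First-order optimality and Lemma 1 give
$$\langle g'(\Sigma^\circ),\Sigma_\pi\rangle\le\langle g'(\Sigma^\circ),\Sigma^\circ\rangle\le2m\quad\text{for all }\pi\in\Pi.$$
By continuity, there is $Q\in\Pi$ such that $\Sigma=\Sigma_Q$ and $A=g'(\Sigma)$ satisfy
$$\mathbb E_\pi\|X\|_A^2\le3m\quad\text{for all }\pi\in\Pi.\tag{11}$$
Play $Q$ throughout the phase.

*Estimation.* Compute the BSS estimator $\hat\theta$ of Section 2.3 from the first half of the phase. By (10), applied to these periods, with probability at least $1-1/T$ its error satisfies $\|\Delta\|\le2$ and $\|\Delta\|_\Sigma\le10\sqrt{sL^3/n}$. Condition on such a first half.

For a fixed $x$ and each period in the second half, set
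$$Z_t=x^\top AX_t\big(Y_t-\langle X_t,\hat\theta\rangle\big).$$
Its conditional mean is $-x^\top A\Sigma\Delta$. To bound its second moment, split according to whether $|\langle X_t,\Delta\rangle|\le2L$, and use (A1) and Cauchy–Schwarz on the complement. Since $A\Sigma A\preceq A\preceq nI$,
$$\mathbb E[Z_t^2\mid\mathcal F_{t-1}]\lesssim L^2x^\top A\Sigma Ax+L^4\sqrt{ke^{-L}}\,\|Ax\|^2\lesssim L^2\|x\|_A^2.$$

Split these periods into $\lceil8L\rceil$ equal blocks, discarding any remainder. Let $\hat f(x)$ be $\langle x,\hat\theta\rangle$ plus the median of the block averages, clipped to $[-L,L]$. Chebyshev's inequality within blocks and Azuma's inequality across them show that the median is within $CL^{3/2}\|x\|_A/\sqrt n$ of $-x^\top A\Sigma\Delta$, except with probability $e^{-L}$.

The remaining bias is $x^\top(I-A\Sigma)\Delta$. Write $I-A\Sigma=A/n+B$. The definition of $g'$ gives $B^2\preceq(2/\rho)(\Sigma+I/n)$, so $\|B\Delta\|\lesssim\sqrt{sL^3/(\rho n)}$. Also $|x^\top A\Delta|/n\le2\|x\|_A/\sqrt n$. Hence, for each fixed $x$ with $|\langle x,\theta^*\rangle|\le L$,
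$$|\hat f(x)-\langle x,\theta^*\rangle|\le CL^{3/2}\|x\|_A/\sqrt n+|\langle x,B\Delta\rangle|\tag{12}$$
with probability at least $1-e^{-L}$.

*Elimination.* Sum the positive parts of the violations of (12) over a fresh set of $k$ arms, and average over that set. By clipping and (A1), this random quantity has expectation $\mathcal O(kLe^{-L})$. By Markov's inequality, it is at most $1/T$ except with probability $\mathcal O(1/T)$. On this event, (11) and Lemma 1 yield, simultaneously for all $\pi\in\Pi$,
$$\big|\mathbb E_\pi\hat f(X)-\mathbb E_\pi\langle X,\theta^*\rangle\big|\le\eta_n:=CL^{5/2}\sqrt{(s/\rho+m)/n}.$$

Keep the rules whose estimated value is within $2\eta_n$ of the supremum over $\Pi$. This set is convex and contains the optimal rule. Each of its members has expected regret at most $4\eta_n$ per period. Summing over phases proves (a), since the first phase and the failure events contribute $\mathcal O(L^2)$.

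**Lower bound.** We use standard Gaussian noise and two standard constructions. Both satisfy (A1).

First, let $\gamma_t\sim\mathcal N(0,I_d)$, and offer the arms $\pm\gamma_t/4$, repeated as needed. Then (A2) holds with $\rho=1/16$. Give the first $s$ coordinates of $\theta^*$ independent uniform values $\pm T^{-1/2}$, and set the rest to zero.

Each reward carries at most $s/(32T)$ nats of information about $\theta^*$. Pinsker's inequality and independence of the signs give
$$\mathbb E\big\|\mathbb E[\theta^*\mid\mathcal F_t]\big\|^2\le\frac2T\,I(\theta^*;\mathcal F_t)\le\frac s{16T}.$$
With $c_0=\frac14\sqrt{2/\pi}$, the optimal expected reward is $c_0\sqrt{s/T}$. The learner's is at most $c_0\mathbb E\|\mathbb E[\theta^*\mid\mathcal F_{t-1}]\|\le\frac14c_0\sqrt{s/T}$. Hence $\mathbb ER_T\gtrsim\sqrt{sT}$.

Second, let $\gamma_t\sim\mathcal N(0,I_{d-m})$, and offer the arms $(e_j,\gamma_t)/4$ for $j\le m$. Any subspace $U$ intersects $\{0\}\times\mathbb R^{d-m}$ in dimension at least $\dim U-m$, so (A2) holds with $\rho=1/16$.

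Take $\theta^*=\sqrt{m/T}\,e_J$, with $J$ uniform on $[m]$. As in Auer et al. (1995), Pinsker's inequality against $\theta^*=0$ bounds the expected number of plays of arm $J$ by $T/m+T/8$. Hence $\mathbb ER_T\ge\frac3{32}\sqrt{mT}$. The larger of the two bounds proves (b). ∎

## D Proofs of Auxiliary Results

### D.1 Proof of Proposition 1

Let $\ell=\dim U>m$, since otherwise (A2) is trivial. It suffices to show that every mixture component satisfies
$$\mathbb P\big(\|P_UX\|^2<2\rho\ell\big)\le1/(2k).\tag{13}$$
This bound passes to mixtures. A union bound over the arms then gives $\mathbb E\min_i\|P_UX_{t,i}\|^2\ge\rho\ell$, whatever their dependence.

In Case 1, identify $U$ with $\mathbb R^\ell$ and write $P_UX=a+BZ$, where $BB^\top\succeq\rho_0I$. The matrix $B'=(BB^\top)^{-1/2}B$ has orthonormal rows, and $\|P_UX\|\ge\sqrt{\rho_0}\|a'+B'Z\|$ for some $a'$. Fact 2 gives
$$\mathbb P\big(\|P_UX\|<\tfrac12\sqrt{\rho_0\ell}\big)\le2e^{-c\ell/K^4}\le1/(2k).$$

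In Case 2, $P_UX$ is log-concave on $U$. By Fact 3, its density is at most $(C/\sqrt{\rho_0})^\ell$. A ball of radius $\sqrt{2\rho\ell}$ has volume at most $(4\pi e\rho)^{\ell/2}$. For $\rho=c\rho_0$ with $c$ small, the probability in (13) is at most $2^{-\ell}\le1/(2k)$.

In Case 3, $F=\|P_UX\|$ is convex and $1$-Lipschitz, with $\mathbb EF^2\ge\rho_0\ell$ and $\mathrm{Var}F\le4K^2$. Since $\ell>m$, we have $\mathbb EF\ge\frac34\sqrt{\rho_0\ell}$. Therefore
$$\mathbb P\big(F\le\tfrac12\sqrt{\rho_0\ell}\big)\le2e^{-\sqrt{\rho_0\ell}/(4K)}\le1/(2k).\qquad∎$$

### D.2 Proof of Lemma 1

Let $\Sigma_t=\mathbb E[X_tX_t^\top\mid\mathcal F_{t-1}]$. For a unit vector $v$, (A1) and a union bound over arms give
$$v^\top\Sigma_tv\le\int_0^\infty2u\min\{1,2ke^{-u}\}\,du\le(\log(2k)+2)^2\le L^2.$$

Let $U$ be spanned by the eigenvectors of $\Sigma_t$ with eigenvalue below $\rho$, and put $D_t=P_U(I-\Sigma_t/\rho)$. Then $D_t\succeq0$ and $\Sigma_t\succeq\rho(I-D_t)$. By (A2), $\mathrm{tr}D_t\le m$. Averaging over $t$ proves the first claim.

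If $\bar\Sigma$ has $\ell$ eigenvalues below $\rho/2$, taking the trace on their eigenspace gives $\rho\ell/2\ge\rho(\ell-m)$. Thus $\ell\le2m$. ∎

### D.3 Proof of Lemma 2

Except with probability $2kdTe^{-L}$, all coordinates of all arms have magnitude at most $L$. We include this in $\mathcal E$. If $\zeta$ is the largest absolute value of at most $2k$ variables with the tail bound in (A1), then
$$\mathbb E[\zeta^2\mathbf 1\{\zeta>L\}\mid\mathcal F_{t-1}]\le4k(L^2+2L+2)e^{-L}\le1/T.\tag{14}$$

(a) Replace $[X_t]_j[X_t]_{j'}$ by zero when either factor exceeds $L$ in magnitude. By (14), its conditional mean changes by at most $1/T$. The Azuma–Hoeffding inequality gives
$$|G_{jj'}-\bar\Sigma_{jj'}|\le L^2\sqrt{2L/n}+1/T+1/n\le\omega$$
for all $j,j',n$, with additional failure probability $2d^2Te^{-L}$.

(b) We have $\xi=\frac1n\sum_t\varepsilon_tX_t-\theta^*/n$. After truncating $[X_t]_j$ in the same way, $\varepsilon_t[X_t]_j$ is conditionally $L$-sub-Gaussian. Thus $\|\xi\|_\infty\le L\sqrt{2L/n}+1/n\le L^2/\sqrt n$, with additional failure probability $2dTe^{-L}$.

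(c) For each nonempty $S\subseteq[d]$, apply Fact 1 to the coordinates in $S$, with regularizer $1$ and failure probability $e^{-|S|L}$. These probabilities sum to at most $2de^{-L}$. The log-determinant is at most $|S|\log(1+TL^2)\le|S|L$. Therefore
$$\Big|\frac1n\sum_t\varepsilon_t\langle X_t,v\rangle\Big|\le\sqrt{3L\|v\|_0/n}\,\|v\|_G.$$
Adding $|\langle\theta^*,v\rangle|/n\le\|v\|_G/\sqrt n$ proves (c).

(d) Take a $1/T$-net of the unit ball on each support of size $\min\{2s,d\}$. There are at most $(3dT)^{2s}\le e^{sL/2}$ net points. For a net point $v'$, set $Z_t=\min\{\langle X_t,v'\rangle^2/L^2,1\}$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le n}(\frac12\mathbb E[Z_t\mid\mathcal F_{t-1}]-Z_t)$ is a supermartingale. By Ville's inequality, it stays below $e^{2sL}$ for all net points and all $n$, except with probability $e^{-L}$. Together with (14), this gives
$$\|v'\|_{\bar\Sigma}^2\le2\|v'\|_G^2+5sL^3/n.$$
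Moving a vector to its net point changes its $\bar\Sigma$-norm by at most $L/T$ and its $G$-norm by at most $\sqrt{3s}\,L/T$. Hence $\|v\|_{\bar\Sigma}\le\sqrt2\|v\|_G+4\sqrt{sL^3/n}$ on the $2s$-sparse unit ball. Rescaling by two proves (d).

Since $e^{-L}=(\delta/(4kdT))^4$, the failure probabilities sum to less than $\delta/2$. ∎

## E Cited Results

**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\varepsilon_t$ be adapted, conditionally centered and conditionally $1$-sub-Gaussian, and let the vectors $x_t$ be predictable. For $\lambda>0$, put $V_n=\lambda I+\sum_{t\le n}x_tx_t^\top$. With probability at least $1-\delta'$, for all $n$,
$$\Big\|\sum_{t\le n}\varepsilon_tx_t\Big\|_{V_n^{-1}}^2\le\log\det(V_n/\lambda)+2\log(1/\delta').$$

**Fact 2** (Rudelson and Vershynin, 2013, Section 2). Let $Z$ have independent, centered, unit-variance coordinates with sub-Gaussian norm at most $K$. For every nonzero matrix $B$ and every vector $a$,
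$$\mathbb P\big(\|BZ-a\|<\tfrac12\|B\|_{\mathrm{HS}}\big)\le2\exp\Big(-\frac{c\|B\|_{\mathrm{HS}}^2}{K^4\|B\|_{\mathrm{op}}^2}\Big).$$

**Fact 3** (the slicing theorem of Klartag and Lehec, 2025, in the equivalent functional form of Ball, 1988). A log-concave density on $\mathbb R^\ell$ with covariance $\Sigma$ is bounded by $C^\ell/\sqrt{\det\Sigma}$, where $C$ is an absolute constant.
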